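# The Price of Nestedness in the College Application Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the college application problem, a student spends a budget on application fees to maximize the expected utility of her best offer. With equal fees, one priority list of schools is optimal at every budget. With unequal fees, no such list need exist. We ask how far a student who follows a single list must exceed her budget in order to match the optimal portfolio, and we determine the worst case up to a constant factor. For $k$ possible budgets and integer fees of at most $\Delta$, an excess of $(\Delta-1)\lfloor\log_2 k\rfloor$ suffices. This recovers the equal-fee theorem when $\Delta=1$ and is exactly optimal for every $k$ when $\Delta=2$. If no admissions probability exceeds $1/2$, the price of two extra applications suffices for all budgets at once, in a market of any size. If the probabilities may be as large as $1-\delta$, the number of extra applications needed is $\Theta(\log\log(1/\delta))$.

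## 1 Introduction

The subject of this paper is the problem

$$
\begin{aligned}
\text{minimize}\quad & \kappa\ge 0\\
\text{subject to}\quad & v(\mathcal X_H)\ge v^*(H),\quad g(\mathcal X_H)\le H+\kappa && (H\in\mathcal H),\\
& \mathcal X_H\subseteq\mathcal X_{H'}\subseteq \mathcal C && (H,H'\in\mathcal H,\ H\le H').
\end{aligned}\tag{1}
$$

The data are a set $\mathcal H\subseteq[0,\infty)$ of budgets and an admissions market in the sense of Kapur and Hong (2022). Each school $j\in\mathcal C=\{1,\dots,m\}$ has a utility $t_j$, a fee $g_j$, and an admissions probability $f_j$. The indicators $Z_j$ of admission are independent. A portfolio $\mathcal X\subseteq\mathcal C$ has cost $g(\mathcal X)=\sum_{j\in\mathcal X}g_j$. Its valuation, and the optimal valuation at budget $H$, are

$$
v(\mathcal X)=\operatorname E\Bigl[\max_{j\in\mathcal X}t_jZ_j\Bigr],\qquad v^*(H)=\max\{v(\mathcal X):g(\mathcal X)\le H\},
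$$

with $v(\varnothing)=0$. A nested family with $v(\mathcal X_H)\ge v^*(H)$ for all $H\in\mathcal H$ is a *plan*, and $g(\mathcal X_H)-H$ is its *overspend* at $H$. We call the optimal value of (1) the *price of nestedness*.

The portfolios of a plan are prefixes of one priority list. Kapur and Hong explain why such a list is useful: an applicant has to start on her essays before she learns what she can spend, and a list tells her where to start. They prove that the optimal portfolios are nested when all fees are equal, which also follows from Chade and Smith (2006). They then give a three-school market with unequal fees in which nestedness fails. That example leaves open whether the failure is serious. The price of nestedness measures it as the reserve of money that a student needs in order to commit to a list at no loss in expected utility.

Let $\Delta$ be the largest fee, let $k=|\mathcal H|$, and let $L\ge0$ be an integer such that every $f_j\le1-2^{-2^L}$. We show that the worst-case price of nestedness is

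$$
\Theta\bigl(\Delta\cdot\min\{\log k,\ \log m,\ 1+L\}\bigr).
$$

Thus the price is unbounded, but it is large only if some schools admit the student with probability extremely close to one.

### 1.1 Methodological orientation

For a linear objective, sorting by value per unit cost gives an overspend of at most $\Delta$ (Dantzig 1957). For a general nondecreasing submodular objective, the price can be linear in $m$, even with unit costs and two budgets (Example 1). College application lies between these cases, and the natural analogue of Dantzig's rule has linear overspend (Example 2).

The work we know on unknown budgets gives multiplicative guarantees. Lin et al. (2010) construct nested solutions whose costs are within a constant factor of optimal, and Megow and Mestre (2013) study orderings for linear packing and covering constraints. When an item that does not fit may be discarded, one can secure half of the optimal value for linear objectives (Disser et al. 2017). For submodular objectives one can secure about $0.35$ of it (Klimm and Knaack 2022, improving on Kawase et al. 2019). Those results cover small budgets too. Ours are additive, and are strongest when the budget pays for many applications. For bounded $L$, they yield one list that attains $1-O(\Delta/H)$ of the optimum without exceeding the budget.

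For a single known budget, Kapur and Hong give a fully polynomial-time approximation scheme. Approximation schemes are also known for the expected maximum of general independent variables (Segev and Singla 2020; Liu 2026). These schemes do not relate the solutions at different budgets.

We borrow several tools. Lemma 1 is Kapur and Hong's elimination technique. Lemma 2 extends an inequality in their nestedness proof, and rests on the downward-recursive structure identified by Chade and Smith. The relaxation in Section 4 is of the exponential type used in search theory (Koopman 1957) and bidder selection (Gravin et al. 2024). The first step of Lemma 7 is a form of sum-up rounding (Sager et al. 2012).

### 1.2 Structure of this paper

Section 2 contains two lemmas and two examples. Section 3 proves the upper bounds in terms of $k$ and $m$ by dividing the market around an optimal portfolio. Section 4 shows that a fractional version of the problem has nested optima for arbitrary fees, and rounds them to obtain the bound $(2+4L)\Delta$. Section 5 constructs one family of markets that matches all three bounds. The conclusion lists what remains open.

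## 2 Notation and preliminary results

Throughout, $0=t_0<t_1\le\dots\le t_m$, each $f_j\in(0,1)$, and each $g_j\in(0,\Delta]$. In particular, adding a school to a portfolio strictly increases its valuation. We write

$$q(\mathcal X)=\prod_{j\in\mathcal X}(1-f_j)>0$$

for the probability that every school in $\mathcal X$ rejects the student. An italic capital denotes the realized utility of the portfolio with the same script name, so that $v(\mathcal X)=\operatorname E[X]$.

Put $\sigma=\Delta-1$ if $\Delta$ and all fees are integers, and $\sigma=\Delta$ otherwise. In either case, a difference of two portfolio costs that is less than $\Delta$ is at most $\sigma$.

### 2.1 Elimination and exchange

Once the student has settled on some schools, her remaining choice is again a college application problem.

**Lemma 1** (Elimination; Kapur and Hong 2022, Lemma 2). *For each $\mathcal M\subseteq\mathcal C$ there is a market on $\mathcal C\setminus\mathcal M$, with unchanged fees and probabilities, whose valuation function is $\bar v(\mathcal Y)=v(\mathcal M\cup\mathcal Y)-v(\mathcal M)$.*

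*Proof.* The function $\psi(t)=\operatorname E[\max\{t-M,0\}]$ is nondecreasing, vanishes at $0$, and is positive for $t>0$. Since $Y$ and $M$ are independent, $\bar v(\mathcal Y)=\operatorname E[\psi(Y)]$. So the utilities $\bar t_j=\psi(t_j)$ give the required market. ∎

Adding the same schools to two portfolios can reverse their ranking. The next lemma gives a condition under which it cannot.

**Lemma 2** (Exchange). *Let $\mathcal B$ be disjoint from $\mathcal P\cup\mathcal Q$, and suppose that every school in $\mathcal B$ has a higher index than every school in $\mathcal P\setminus\mathcal Q$. Then*

$$v(\mathcal Q\cup\mathcal B)-v(\mathcal P\cup\mathcal B)\ge q(\mathcal B)\bigl(v(\mathcal Q)-v(\mathcal P)\bigr).$$

*Proof.* The left side is the expectation of $\max\{Q,B\}-\max\{P,B\}$. The event $B=0$ has probability $q(\mathcal B)$ and is independent of $(P,Q)$. On this event, the difference equals $Q-P$. If $B>0$, then every offer from $\mathcal P\setminus\mathcal Q$ is worth at most $B$, and every offer from $\mathcal P\cap\mathcal Q$ is worth at most $Q$. The difference is then nonnegative. ∎

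### 2.2 Two approaches that fail

Kapur and Hong show that $v$ is submodular. This alone gives no useful bound on (1).

**Example 1.** Divide the unit square into $2n$ equal horizontal strips, and take also $n$ disjoint vertical strips of width $3/(4n)$. Each strip costs $1$. The value of a set of strips is the area it covers, a nondecreasing submodular function. Let $\mathcal H=\{n,2n\}$.

The optimum at budget $2n$ is $1$, which requires all horizontal strips. A plan with overspend at most $\kappa$ therefore uses at most $\kappa$ vertical strips. The optimum at budget $n$ is at least $3/4$. But if $\kappa<n/3$, the plan's smaller set leaves uncovered an area of at least

$$\Bigl(1-\frac{n+\kappa}{2n}\Bigr)\Bigl(1-\frac{3\kappa}{4n}\Bigr)>\frac14.$$

Hence the price of nestedness is at least $n/3$.

The obvious candidate list repeatedly adds the school with the largest marginal valuation per unit fee. It can do badly even with small fees and moderate probabilities.

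**Example 2.** Let all utilities equal $1$. Take $n$ schools with $(f_j,g_j)=(0.5,2)$ and $3n$ schools with $(f_j,g_j)=(0.26,1)$. The greedy list begins with the $3n$ cheap schools. Since $v^*(2n)\ge1-2^{-n}$ and $0.74^{2.3}>1/2$, it overspends by more than $0.3n$ at budget $2n$. Theorem 2 gives a list for this market that never overspends by more than $4$.

## 3 Arbitrary admissions probabilities

### 3.1 Pivoting on an optimal portfolio

For at most one extra fee, any portfolio can be replaced by a subset or a superset of a given optimal portfolio.

**Lemma 3** (Pivot). *Let $\mathcal M$ be optimal for budget $H$, and let $\mathcal Y$ be any portfolio. There is a portfolio $\mathcal Y'$ with $v(\mathcal Y')\ge v(\mathcal Y)$ and $g(\mathcal Y')\le g(\mathcal Y)+\sigma$ such that*

(a) *$\mathcal Y'\supseteq\mathcal M$ if $v(\mathcal Y)>v(\mathcal M)$;*

(b) *$\mathcal Y'\subseteq\mathcal M$ if $v(\mathcal Y)\le v(\mathcal M)$.*

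*Proof.* (a) Start from $\mathcal Y\cap\mathcal M$ and add the schools of $\mathcal Y\setminus\mathcal M$ in increasing order of index. Let $j$ be the first school that lifts the valuation above $v(\mathcal M)$. Let $\mathcal P$ be the portfolio just before $j$ is added, and put $\mathcal B=\mathcal Y\setminus\mathcal P$ and $\mathcal Y'=\mathcal M\cup\mathcal B$.

Since $v(\mathcal P)\le v(\mathcal M)$, Lemma 2 with $\mathcal Q=\mathcal M$ gives $v(\mathcal Y')\ge v(\mathcal Y)$. The portfolio $\mathcal P\cup\{j\}$ is better than $\mathcal M$, so $g(\mathcal P)+g_j>H\ge g(\mathcal M)$. Therefore

$$g(\mathcal Y')-g(\mathcal Y)=g(\mathcal M)-g(\mathcal P)<g_j\le\Delta.$$

(b) If $\mathcal Y\subseteq\mathcal M$, take $\mathcal Y'=\mathcal Y$. Otherwise $v(\mathcal Y\cap\mathcal M)<v(\mathcal Y)$. Start from $\mathcal Y\cap\mathcal M$ and add the schools of $\mathcal M\setminus\mathcal Y$ in increasing order of index. Let $j$ be the first school that lifts the valuation to at least $v(\mathcal Y)$. Let $\mathcal P$ be the portfolio just before, and put $\mathcal B=\mathcal M\setminus\mathcal P$ and $\mathcal Y'=\mathcal P\cup\{j\}$.

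Since $v(\mathcal P)<v(\mathcal Y)$, Lemma 2 with $\mathcal Q=\mathcal Y$ gives $v(\mathcal Y\cup\mathcal B)>v(\mathcal M)$. By the optimality of $\mathcal M$,

$$g(\mathcal Y)+g(\mathcal B)>H\ge g(\mathcal P)+g(\mathcal B).$$

Hence $g(\mathcal Y')-g(\mathcal Y)<g_j\le\Delta$. ∎

### 3.2 Divide-and-conquer algorithm

Lemma 3 allows us to serve the smaller budgets from inside $\mathcal M$ and the larger ones by extending $\mathcal M$. Both tasks are instances of the original problem.

**Algorithm 1** (Plan for finitely many budgets).
*Input:* a market, and a finite set $\mathcal H$ arranged in a binary search tree. The value of $\sigma$ is held fixed in the recursive calls.

1. If the tree is empty, stop. Otherwise let $H_0$ be its root, find an optimal portfolio $\mathcal M$ for $H_0$, and set $\mathcal X_{H_0}=\mathcal M$.
2. Recurse on the market consisting of the schools in $\mathcal M$. Use the left subtree, with each budget $H$ replaced by $H+\sigma$. Let $\mathcal X_H$ be the portfolio returned for that budget.
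3. Recurse on the market obtained by eliminating $\mathcal M$ as in Lemma 1. Use the right subtree, with each $H$ replaced by $H+\sigma-g(\mathcal M)$. Let $\mathcal X_H$ be the union of $\mathcal M$ and the portfolio returned for that budget.

For integer fees, step 1 is one call to the dynamic program of Kapur and Hong (2022, §4.3).

**Theorem 1** (Validity of Algorithm 1). *Algorithm 1 returns a plan whose overspend at $H$ is at most $\sigma\cdot\operatorname{depth}(H)$, where the root has depth zero.*

*Proof.* We use induction on $|\mathcal H|$, over all markets. The claim holds at the root.

Let $H<H_0$. Apply Lemma 3(b) to an optimal portfolio for $H$. It shows that in the market of step 2, the optimum at budget $H+\sigma$ is at least $v^*(H)$.

Let $H>H_0$. The budget $H+\sigma-g(\mathcal M)$ is nonnegative, and in the market of step 3 its optimum is at least $v^*(H)-v(\mathcal M)$. This follows from Lemma 3(a) if $v^*(H)>v(\mathcal M)$, and is trivial otherwise.

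In both cases, the inductive hypothesis gives $v(\mathcal X_H)\ge v^*(H)$ and

$$g(\mathcal X_H)\le H+\sigma+\sigma\bigl(\operatorname{depth}(H)-1\bigr).$$

Step 2 yields nested subsets of $\mathcal M$ and step 3 yields nested supersets, so the whole family is nested. ∎

**Corollary 1.** *The price of nestedness is at most*

(a) *$\sigma\lfloor\log_2k\rfloor$ if $|\mathcal H|=k$;*

(b) *$\sigma\lceil\log_2m\rceil$ for every $\mathcal H\subseteq[0,\infty)$, if $m\ge2$.*

*Proof.* For (a), use a balanced tree. For (b), apply (a) to the budgets $\Delta,2\Delta,\dots,(m-1)\Delta$. Assign $\varnothing$ to budget $0$, and $\mathcal C$ to all budgets of at least $m\Delta$. Serve any other budget by rounding it up to a multiple of $\Delta$, after first rounding it down to an integer if $\sigma=\Delta-1$. This adds at most $\sigma$ to the overspend, and $1+\lfloor\log_2(m-1)\rfloor=\lceil\log_2m\rceil$. ∎

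When every $g_j=1$, we have $\sigma=0$, and Corollary 1 is the nestedness theorem for equal fees.

## 4 Admissions probabilities bounded away from one

We now prove a bound that depends on neither $k$ nor $m$. The fees may be arbitrary positive reals.

### 4.1 A concave relaxation

Put $w_j=-\ln(1-f_j)$ and $\rho_j=g_j/w_j$. We allow a fractional application $x_j\in[0,1]$, which costs $g_jx_j$ and is rejected with probability $e^{-w_jx_j}$. Write $g(x)=\sum_jg_jx_j$. The valuation $V_j(x)$ of the first $j$ applications is defined by $V_0(x)=0$ and

$$t_j-V_j(x)=e^{-w_jx_j}\bigl(t_j-V_{j-1}(x)\bigr).\tag{2}$$

Unrolling the recursion gives

$$t_j-V_j(x)=\sum_{i=1}^j(t_i-t_{i-1})\exp\Bigl(-\sum_{l=i}^jw_lx_l\Bigr)>0.\tag{3}$$

Let $V=V_m$. On the indicator vector of a portfolio, $V$ agrees with $v$. By (3), $V$ is concave, and it is a nondecreasing function of the suffix sums $\sum_{l\ge i}w_lx_l$.

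For an additional parameter $s\ge0$, define

$$\mu_j=s\exp\Bigl(\sum_{l\le j}w_lx_l\Bigr),\qquad \varphi_j=\sum_{i=1}^j(t_i-t_{i-1})\mu_{i-1}.$$

Then $t_1s=\varphi_1\le\dots\le\varphi_m$. Each $\varphi_j$ is a continuous nondecreasing function of $s,x_1,\dots,x_{j-1}$ alone. By (2) and (3),

$$\varphi_j=\mu_j\bigl(t_j-V_j(x)\bigr)=\mu_{j-1}\bigl(t_j-V_{j-1}(x)\bigr).\tag{4}$$

### 4.2 Nestedness of the fractional optima

The fractional optima for all budgets can be chosen along one increasing curve. While the curve is adding a school, all schools of lower index stand still.

**Lemma 4** (The curve). *There is a continuous, coordinatewise nondecreasing curve $(s(\tau),x(\tau))$, $\tau\ge0$, which starts at the origin and has $s(\tau)\to\infty$, together with intervals $I_j=[\alpha_j,\beta_j]$, such that for each $j$:*

(a) *$x_j=0$ for $\tau\le\alpha_j$, $\ 0<x_j<1$ for $\alpha_j<\tau<\beta_j$, and $x_j=1$ for $\tau\ge\beta_j$;*

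(b) *$s,x_1,\dots,x_{j-1}$ are constant on $I_j$;*

(c) *$\varphi_j\le\rho_j$ before $I_j$, $\ \varphi_j=\rho_j$ on $I_j$, and $\varphi_j\ge\rho_j$ after $I_j$.*

*Proof.* We add the coordinates one at a time, starting from $s(\tau)=\tau$. Suppose the curve has been built for the first $j-1$ schools. Along it, $\varphi_j$ is continuous and nondecreasing, starts at $0$, and tends to infinity. Choose a time $\alpha_j$ at which $\varphi_j=\rho_j$.

Follow the old curve with $x_j=0$ until time $\alpha_j$. Pause it for one unit of time while $x_j$ rises linearly to $1$, and then resume it with $x_j=1$. Properties (a)–(c) hold for $j$, with $\beta_j=\alpha_j+1$.

For an earlier school $i$, the pause is only a change of time. Its properties persist when $I_i$ is redefined as the closure of $\{\tau:0<x_i(\tau)<1\}$. ∎

**Lemma 5** (Optimality of the curve). *If $x=x(\tau)$ and $y\in[0,1]^m$ has $g(y)\le g(x)$, then $V(y)\le V(x)$.*

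*Proof.* The case $x=0$ is trivial. Otherwise some $\varphi_j\ge\rho_j>0$, so $s>0$. Differentiating (3) gives $\partial V/\partial x_j=w_j\varphi_j/\mu_m$. By Lemma 4, $x_j=1$ if $w_j\varphi_j>g_j$, and $x_j=0$ if $w_j\varphi_j<g_j$. Concavity now yields

$$\mu_m\bigl(V(y)-V(x)\bigr)\le\sum_jw_j\varphi_j(y_j-x_j)\le\sum_jg_j(y_j-x_j)\le0.\qquad∎$$

Call school $j$ *active* at time $\tau$ if $0<x_j(\tau)<1$. Many schools can be active at once, so we cannot afford to round them all up. We use the following three facts.

**(F1)** If $i<j$ are both active, then $\rho_i\le\rho_j$. Indeed, $\rho_i=\varphi_i\le\varphi_j=\rho_j$.

**(F2)** If $i<j$ are both active, then $\beta_j<\beta_i$. Indeed, $x_i$ keeps its fractional value throughout $I_j$.

**(F3)** Call $y_j\in\{0,1\}$ a *local rounding* of $x_j$ if it is a function of $x_1,\dots,x_j$ that is nondecreasing in $x_j$ and equals $x_j$ when $x_j\in\{0,1\}$. By Lemma 4(a) and (b), every local rounding is nondecreasing in $\tau$.

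Partition the schools into the classes

$$\mathcal K_0=\{j:w_j\le\ln2\},\qquad \mathcal K_c=\{j:2^{c-1}\ln2<w_j\le2^c\ln2\}\quad(1\le c\le L).$$

The members of $\mathcal K_0$ are those with $f_j\le1/2$. We call them *reach schools*, and the others *safety schools*.

### 4.3 Rounding the reach schools

Given $x=x(\tau)$, define a vector $z$ in increasing order of index. If $j$ is not an active reach school, put $z_j=x_j$. If it is, put

$$z_j=\begin{cases}0,&V_{j-1}(z)\ge V_j(x),\\1,&\text{otherwise.}\end{cases}\tag{5}$$

In words, we skip a school whenever the surplus left by earlier roundings covers its contribution. Since $V_j(x)$ increases with $x_j$, the value $z_j$ is a local rounding for each $j\in\mathcal K_0$.

Let $\eta(\theta)=e^\theta-1-\theta$.

**Lemma 6.** *Let $0<W\le\ln2$ be an upper bound on $w_j$ over $\mathcal K_0$. Then $V(z)\ge V(x)$ and*

$$g(z)-g(x)\le\Bigl(1+\frac{2\eta(W)}W\Bigr)\Delta<2\Delta.$$

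*Proof.* Let $j_1<\dots<j_n$ be the active reach schools. We may assume $n\ge1$, so that $s>0$. With $\mu_j$ and $\varphi_j$ evaluated at $(s,x)$, define the scaled surplus

$$U_j=\mu_j\bigl(V_j(z)-V_j(x)\bigr),\qquad U_0=0.$$

Applying (2) to $z$ and using (4), we get

$$\varphi_j-U_j=e^{-w_j(z_j-x_j)}(\varphi_j-U_{j-1}).\tag{6}$$

The left side equals $\mu_j(t_j-V_j(z))$, so both sides are positive. Also, $U_j=U_{j-1}$ whenever $z_j=x_j$.

Put $r_i=\rho_{j_i}=\varphi_{j_i}$, $u_i=U_{j_i}$, and $u_0=0$. By (F1), $r_1\le\dots\le r_n$. For $r>\max\{u,0\}$, define

$$\theta(r,u)=-\ln(1-u/r),\qquad F(r,u)=r\,\theta(r,u).$$

Differentiation gives $\partial F/\partial r=-\eta(\theta(r,u))\le0$. So for $u\ge0$, both $\theta$ and $F$ are nonincreasing in $r$. Taking logarithms in (6),

$$\theta(r_i,u_i)=\theta(r_i,u_{i-1})+w_{j_i}(z_{j_i}-x_{j_i}).\tag{7}$$

(Bounding the surplus.) Rule (5) chooses $z_{j_i}=0$ exactly when that choice leaves $u_i\ge0$. By (7), this is when $\theta(r_i,u_{i-1})\ge w_{j_i}x_{j_i}$. Suppose inductively that $u_{i-1}\ge0$. There are two cases:

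- If $z_{j_i}=0$, then $0\le\theta(r_i,u_i)\le\theta(r_i,u_{i-1})$.
- If $z_{j_i}=1$, then $0\le\theta(r_i,u_i)<w_{j_i}\le\min\{W,\Delta/r_i\}$.

Since $\theta$ and $r\theta$ are nonincreasing in $r$, induction on $i$ gives

$$0\le\theta(r,u_i)\le\min\{W,\Delta/r\}\qquad\text{for all }r\ge r_i.\tag{8}$$

In particular $U_m=u_n\ge0$, which means $V(z)\ge V(x)$.

(Bounding the cost.) Multiply (7) by $r_i$, use $r_iw_{j_i}=g_{j_i}$, and sum over $i$. By (8),

$$
\begin{aligned}
g(z)-g(x)&=F(r_n,u_n)+\sum_{i<n}\bigl(F(r_i,u_i)-F(r_{i+1},u_i)\bigr)\\
&=F(r_n,u_n)+\sum_{i<n}\int_{r_i}^{r_{i+1}}\eta\bigl(\theta(r,u_i)\bigr)\,dr\\
&\le\Delta+\int_0^\infty\eta\bigl(\min\{W,\Delta/r\}\bigr)\,dr.
\end{aligned}
$$

The range $r\le\Delta/W$ contributes $\Delta\eta(W)/W$ to the last integral. Because $\eta(\theta)/\theta^2$ is increasing, the integrand on the remaining range is at most $\eta(W)\Delta^2/(Wr)^2$. That range therefore contributes at most the same amount. Finally,

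$$\frac{2\eta(W)}{W}\le\frac{2(1-\ln2)}{\ln2}<0.89.\qquad∎$$

### 4.4 Rounding the safety schools

Applied to safety schools, the preceding argument would give a bound exponential in $\max_jw_j$. We instead round each safety class separately, and let its list run two schools ahead of the rounding.

**Lemma 7.** *Let $\mathcal K$ be a set of schools with $\omega/2<w_j\le\omega$ for all $j\in\mathcal K$. There are sets $\mathcal Y(\tau)\subseteq\mathcal K$, nondecreasing in $\tau$, such that with $x=x(\tau)$,*

$$g(\mathcal Y(\tau))\le\sum_{j\in\mathcal K}g_jx_j+4\Delta,\tag{9}$$

$$\sum_{j\in\mathcal Y(\tau),\,j\ge i}w_j\ \ge\sum_{j\in\mathcal K,\,j\ge i}w_jx_j\qquad(1\le i\le m).\tag{10}$$

*Proof.* Define $y_j$ for $j\in\mathcal K$ in increasing order of index, keeping track of

$$D_j=\sum_{l\in\mathcal K,\,l\le j}w_l(y_l-x_l).$$

If $j$ is inactive, put $y_j=x_j$. If $j$ is active, put $y_j=0$ when $D_{j-1}\ge w_jx_j$, and $y_j=1$ otherwise. By induction, $0\le D_j<\omega$ for every $j$.

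Each $y_j$ is a local rounding, so the sets $\mathcal Y^\circ(\tau)=\{j\in\mathcal K:y_j=1\}$ are nested by (F3). Fix an ordering of $\mathcal K$ in which all of them are prefixes. Let $\mathcal Y(\tau)$ consist of $\mathcal Y^\circ(\tau)$ and the next two schools in this ordering, or as many as remain.

(Cost.) Let $j_1<\dots<j_n$ be the active members of $\mathcal K$, and put $r_p=\rho_{j_p}$. If $n=0$, then $y$ agrees with $x$ on $\mathcal K$. Otherwise, summation by parts and (F1) give

$$\sum_{j\in\mathcal K}g_j(y_j-x_j)=r_nD_{j_n}-\sum_{p<n}(r_{p+1}-r_p)D_{j_p}\le r_n\omega\le2\Delta,$$

where the last step uses $r_n\le\Delta/(\omega/2)$. The additional schools cost at most $2\Delta$. This proves (9).

(Suffix sums.) Fix $i$. If no active member of $\mathcal K$ has index at least $i$, then $\mathcal Y^\circ(\tau)$ already satisfies (10). Otherwise let $l$ be the smallest such index, and compare time $\tau$ with the later time $\beta_l$. We make two observations.

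- The coordinates $x_1,\dots,x_{l-1}$ are the same at both times, by Lemma 4(b). Hence every school in $\mathcal Y^\circ(\beta_l)\setminus\mathcal Y^\circ(\tau)$ has index at least $l$.
- Every $j\in\mathcal K$ with $j\ge i$ and $x_j(\tau)>0$ belongs to $\mathcal Y^\circ(\beta_l)$. Indeed, either $x_j(\tau)=1$, or $j$ is active and $j\ge l$, in which case $\beta_j\le\beta_l$ by (F2).

If $\mathcal Y(\tau)\supseteq\mathcal Y^\circ(\beta_l)$, the second observation gives (10). If not, then $\mathcal Y(\tau)\subsetneq\mathcal Y^\circ(\beta_l)$, since both sets are prefixes. In this case $\mathcal Y(\tau)$ has exactly two additional schools, and by the first observation both have index at least $i$. Their $w$-values sum to more than $\omega$, while

$$\sum_{j\in\mathcal K,\,j\ge i}w_j(y_j-x_j)=D_m-D_{i-1}>-\omega.$$

So (10) holds in this case too. ∎

### 4.5 One list for all budgets

**Algorithm 2** (Plan for all budgets).

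1. Build the curve of Lemma 4. For $H\le g(\mathcal C)$, let $\tau_H$ be the first time at which $g(x(\tau))=H$.
2. Let $\mathcal X_H$ consist of the reach schools with $z_j=1$ at time $\tau_H$, together with the sets $\mathcal Y(\tau_H)$ that Lemma 7 gives for $\mathcal K_1,\dots,\mathcal K_L$.
3. For $H>g(\mathcal C)$, let $\mathcal X_H=\mathcal C$.

**Theorem 2** (Validity of Algorithm 2). *If every $f_j\le1-2^{-2^L}$, then Algorithm 2 gives a plan for $\mathcal H=[0,\infty)$ with overspend at most $(2+4L)\Delta$. In particular, the overspend is at most $2\Delta$ if every $f_j\le1/2$.*

*Proof.* The portfolios are nested by (F3) and Lemma 7. Let $H\le g(\mathcal C)$ and $x=x(\tau_H)$. The vector $z$ agrees with $x$ on the safety schools, and with the indicator vector of $\mathcal X_H$ on the reach schools. Summing (10) over the safety classes therefore gives

$$\sum_{j\in\mathcal X_H,\,j\ge i}w_j\ge\sum_{j\ge i}w_jz_j\qquad\text{for every }i.$$

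By (3), Lemma 6, and Lemma 5, in that order,

$$v(\mathcal X_H)\ge V(z)\ge V(x)\ge v^*(H).\tag{11}$$

By (9) and Lemma 6, $g(\mathcal X_H)\le g(z)+4L\Delta\le H+(2+4L)\Delta$. ∎

As $\max_jf_j\to0$, the sharper estimate in Lemma 6 tends to $\Delta$, which is Dantzig's bound for linear objectives.

The same list serves a student who cannot overspend at all.

**Corollary 2** (Hard budgets). *Under the hypothesis of Theorem 2, there is an ordering of the schools such that, for every $H>0$, the longest prefix costing at most $H$ has valuation at least $\bigl(1-(2+4L)\Delta/H\bigr)v^*(H)$.*

*Proof.* Choose an ordering in which every portfolio of Algorithm 2 is a prefix, and put $\kappa=(2+4L)\Delta$. We may assume $\kappa<H<g(\mathcal C)$. The prefix $\mathcal X_{H-\kappa}$ costs at most $H$.

Let $y$ be the indicator vector of an optimal portfolio for $H$. Then $(1-\kappa/H)y$ costs at most $H-\kappa$. By (11), Lemma 5, the concavity of $V$, and $V(0)=0$,

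$$v(\mathcal X_{H-\kappa})\ge V\bigl((1-\kappa/H)y\bigr)\ge(1-\kappa/H)\,v^*(H).\qquad∎$$

## 5 Lower bounds

### 5.1 A small example

**Example 3.** For an integer $\Delta\ge2$, let $t=(1,2)$, $f=(1/2,1/2)$, $g=(\lfloor\Delta/2\rfloor,\Delta)$, and $\mathcal H=\{g_1,g_2\}$. A plan needs some school at the smaller budget, and it needs school 2 at the larger one. If it uses school 1 at the smaller budget, it pays for both schools at the larger budget. Otherwise it pays for school 2 at the smaller budget. Either way, it overspends by at least $\lfloor\Delta/2\rfloor$.

### 5.2 A recursive market

We now make these losses accumulate. Whichever way a plan resolves the choice in Example 3, half of the budgets will bear the loss, and the same choice will recur within that half.

**Theorem 3** (Accumulation of losses). *Let $\Delta\ge2$ and $d\ge0$ be integers, and put $\varepsilon_d=2^{-19^d}$. There is a market with $2^{d+1}-2$ schools, fees in $\{\lfloor\Delta/2\rfloor,\Delta\}$, and probabilities at most $1-\varepsilon_d$, together with a set of $2^d$ budgets, whose price of nestedness is at least $d\lfloor\Delta/2\rfloor$.*

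*Proof.* We construct a market and *target* portfolios $\mathcal T_1,\dots,\mathcal T_{2^d}$ of strictly increasing cost such that:

(i) all utilities lie in $[1/2,1]$;

(ii) for every portfolio $\mathcal Y$, both $v(\mathcal Y)$ and $q(\mathcal Y)$ are integer multiples of $\varepsilon_d$;

(iii) if $\mathcal X_1\subseteq\dots\subseteq\mathcal X_{2^d}$ and $v(\mathcal X_i)\ge v(\mathcal T_i)$ for all $i$, then $g(\mathcal X_i)\ge g(\mathcal T_i)+d\lfloor\Delta/2\rfloor$ for some $i$.

The theorem follows by taking the budgets $g(\mathcal T_i)$, since (ii) gives $1-f_j=q(\{j\})\ge\varepsilon_d$.

(Base case.) For $d=0$, take the empty market and $\mathcal T_1=\varnothing$.

(Construction.) Suppose the market for $d$ is given. Write $u$ for its valuation function and $\varepsilon=\varepsilon_d\le1/2$. By (i) and (ii), we have $0\le u\le1$, distinct values of $u$ differ by at least $\varepsilon$, and every portfolio in this market has $q\ge\varepsilon$.

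The new market consists of two schools $a,b$ and two copies $\mathcal D,\mathcal U$ of the old market:

| School | Utility | Rejection probability | Fee |
|---|---|---|---|
| $a$ | $1$ | $\varepsilon^5$ | $\lfloor\Delta/2\rfloor$ |
| $b$ | $1$ | $\varepsilon^{11}$ | $\Delta$ |
| copy of $j$ in $\mathcal D$ | $1+\varepsilon^8t_j$ | $1-f_j$ | $g_j$ |
| copy of $j$ in $\mathcal U$ | $1+\varepsilon^3t_j$ | $1-f_j$ | $g_j$ |

By (i), every school in $\mathcal U$ is preferred to every school in $\mathcal D$. Hence

$$v(\mathcal Y)=1-q(\mathcal Y)+\varepsilon^3u(\mathcal Y\cap\mathcal U)+\varepsilon^8q(\mathcal Y\cap\mathcal U)\,u(\mathcal Y\cap\mathcal D).\tag{12}$$

Both $q(\mathcal Y)$ and $v(\mathcal Y)$ are integer multiples of $\varepsilon^{18}$. Halving all utilities therefore establishes (i) and (ii) with $\varepsilon_{d+1}=\varepsilon^{19}$. Halving does not affect (iii), so we continue to work with (12).

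Let $\mathcal T_i^{\mathcal U}$ and $\mathcal T_i^{\mathcal D}$ be the copies of the old targets. The new targets are the *early* targets $\{a\}\cup\mathcal T_i^{\mathcal U}$, followed by the *late* targets $\{b\}\cup\mathcal U\cup\mathcal T_i^{\mathcal D}$. Their costs increase strictly because $g_a<g_b$.

(Early targets.) We claim that if $\mathcal Y$ is at least as valuable as the $i$th early target, then $\mathcal Y$ contains $a$ or $b$, and $u(\mathcal Y\cap\mathcal U)\ge u(\mathcal T_i)$. The target has valuation at least $1-\varepsilon^5+\varepsilon^3u(\mathcal T_i)$. By (12), a portfolio that violates either condition falls short:

- If $a,b\notin\mathcal Y$, then $q(\mathcal Y)\ge\varepsilon^2$, so $v(\mathcal Y)\le1-\varepsilon^2+\varepsilon^3+\varepsilon^8<1-\varepsilon^5$.
- If $u(\mathcal Y\cap\mathcal U)<u(\mathcal T_i)$, then $v(\mathcal Y)\le1+\varepsilon^3u(\mathcal T_i)-\varepsilon^4+\varepsilon^8$, and $\varepsilon^4-\varepsilon^8>\varepsilon^5$.

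(Late targets.) We claim that if $\mathcal Y$ is at least as valuable as the $i$th late target, then $\mathcal Y\supseteq\{b\}\cup\mathcal U$ and $u(\mathcal Y\cap\mathcal D)\ge u(\mathcal T_i)$. Put $\gamma=1+\varepsilon^3u(\mathcal U)$. The target has valuation at least $\gamma-\varepsilon^{11}+\varepsilon^8q(\mathcal U)u(\mathcal T_i)$. Again every violation falls short:

- If $\mathcal U\not\subseteq\mathcal Y$, then $u(\mathcal Y\cap\mathcal U)\le u(\mathcal U)-\varepsilon$, so $v(\mathcal Y)\le\gamma-\varepsilon^4+\varepsilon^8<\gamma-\varepsilon^{11}$.
- If $b\notin\mathcal Y$, then $q(\mathcal Y)\ge\varepsilon^7$, so $v(\mathcal Y)\le\gamma-\varepsilon^7+\varepsilon^8<\gamma-\varepsilon^{11}$.
- If $\mathcal U\subseteq\mathcal Y$ and $u(\mathcal Y\cap\mathcal D)<u(\mathcal T_i)$, then $v(\mathcal Y)\le\gamma+\varepsilon^8q(\mathcal U)u(\mathcal T_i)-\varepsilon^{10}$.

(Inductive step for (iii).) Consider a nested family that matches all the new targets in valuation.

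Suppose first that no early member contains $a$. Then every early member contains $b$, which costs $g_b-g_a\ge\lfloor\Delta/2\rfloor$ more than $a$. The intersections of the early members with $\mathcal U$ are nested and match the old targets. By (iii), one of them exceeds its old target's cost by at least $d\lfloor\Delta/2\rfloor$.

Suppose instead that some early member contains $a$. Then every late member contains $a$ in addition to $\{b\}\cup\mathcal U$, at an extra cost of $\lfloor\Delta/2\rfloor$. The intersections of the late members with $\mathcal D$ are nested and match the old targets. By (iii), one of them exceeds its old target's cost by at least $d\lfloor\Delta/2\rfloor$.

In both cases, some member exceeds the cost of its target by at least $(d+1)\lfloor\Delta/2\rfloor$. ∎

### 5.3 Tightness of the upper bounds

**Theorem 4** (The price of nestedness). *Fix integers $\Delta,k,m\ge2$ and $L\ge0$. Let $\kappa^*$ be the supremum of the price of nestedness over instances with at most $k$ budgets, at most $m$ schools, fees in $\{1,\dots,\Delta\}$, and probabilities at most $1-2^{-2^L}$. Then, with absolute implied constants,*

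$$\kappa^*=\Theta\bigl(\Delta\cdot\min\{\log k,\ \log m,\ 1+L\}\bigr).$$

*If the fees lie in $\{1,2\}$ and $m$ and $L$ are unrestricted, the worst-case price for $k$ budgets is exactly $\lfloor\log_2k\rfloor$.*

*Proof.* Corollary 1 and Theorem 2 give

$$\kappa^*\le\min\bigl\{(\Delta-1)\lfloor\log_2k\rfloor,\ (\Delta-1)\lceil\log_2m\rceil,\ (2+4L)\Delta\bigr\}.$$

For the lower bound, take

$$d=\min\bigl\{\lfloor\log_2k\rfloor,\ \lfloor\log_2(m+2)\rfloor-1,\ \lfloor L/5\rfloor\bigr\}.$$

Since $19^d\le2^L$, the instance of Theorem 3 is admissible. So is Example 3. Hence $\kappa^*\ge\lfloor\Delta/2\rfloor\max\{1,d\}$, which is within a constant factor of the upper bound.

For $\Delta=2$, Corollary 1(a) gives the upper bound $\lfloor\log_2k\rfloor$. Theorem 3 with $d=\lfloor\log_2k\rfloor$ attains it, since adding budgets cannot lower the price. ∎

## 6 Conclusion and ideas for future research

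Unequal fees destroy the nestedness of optimal application portfolios, but a small reserve of money restores it. The table collects our worst-case bounds for integer fees of at most $\Delta\ge2$. The upper bounds hold for real fees with $\Delta$ in place of $\Delta-1$.

| Restriction | Lower bound | Upper bound |
|---|---|---|
| $k$ budgets | $\lfloor\Delta/2\rfloor\lfloor\log_2k\rfloor$ | $(\Delta-1)\lfloor\log_2k\rfloor$ |
| at most $m$ schools | $\lfloor\Delta/2\rfloor(\lfloor\log_2(m+2)\rfloor-1)$ | $(\Delta-1)\lceil\log_2m\rceil$ |
| $f_j\le1/2$ | $\lfloor\Delta/2\rfloor$ | $2\Delta$ |
| $f_j\le1-2^{-2^L}$ | $\lfloor\Delta/2\rfloor\lfloor L/5\rfloor$ | $(2+4L)\Delta$ |

We leave two questions open.

### 6.1 The leading constant

For large $\Delta$, the bounds in the first row differ by a factor of about two. When $k=2$, the lower bound is the correct one. To see this, let $\mathcal M$ and $\mathcal Y$ be optimal for the two budgets, where we may assume $v(\mathcal Y)>v(\mathcal M)$. In the notation of Lemma 3(a), both $(\mathcal M,\mathcal M\cup\mathcal B)$ and $(\mathcal P\cup\{j\},\mathcal Y)$ are plans. Each replaces one of the two optimal portfolios, and the two changes in cost sum to $g_j\le\Delta$. So one of the plans overspends by at most $\lfloor\Delta/2\rfloor$. We do not know whether $(\Delta/2)\log_2k$ is asymptotically correct when $\Delta$ and $k$ are both large.

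### 6.2 Correlated admissions

Lemmas 1 and 2 and formula (3) all use independence. Under arbitrary correlation the price can be linear in $m$, because the strips of Example 1 can be read as the admission events of equally attractive schools. It would be interesting to determine the price under structured correlation, such as the common-score model of Ali and Shorrer (2025).
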